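\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,linesnumbered]{algorithm2e}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]

\newcommand{\E}{\mathbb{E}}
\renewcommand{\Pr}{\mathbf{Pr}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\opt}{\mathsf{OPT}}
\newcommand{\rew}{\mathsf{rew}}
\newcommand{\loss}{\mathsf{loss}}
\newcommand{\reg}{\mathsf{Reg}_T}
\newcommand{\dup}{\delta_{\mathrm{up}}}
\newcommand{\ddown}{\delta_{\mathrm{down}}}
\newcommand{\Ct}{\tilde{C}}
\newcommand{\err}{\mathcal{E}_T}
\newcommand{\CW}{\texttt{ControlWealth}}

\title{Learning from Side Information in\\ Online False Discovery Rate Control}
\author{Claude}
\date{Autonomous unpublished manuscript}

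\begin{document}
\maketitle

\begin{abstract}
Online false discovery rate (FDR) control is a standard model for testing a
stream of hypotheses. In each round, the analyst sees a $p$-value, often with a
covariate, and must decide at once whether to report a discovery. The usual
finite-sample FDR guarantees need test levels that are monotone in the past
outcomes, and a model trained on the stream breaks this property. Procedures
that do learn the optimal rule control the FDR only asymptotically. We show
that no such choice is necessary. Our main result is a tuning-free procedure
that wraps an \emph{arbitrary} regression algorithm and controls the FDR in
\emph{every} round. On an i.i.d.\ stream of known length $T$ that satisfies a
margin condition, it makes $O(\log T+\sum_t\varepsilon_t^2)$ fewer discoveries
than the optimal covariate-dependent rule, where $\varepsilon_t$ is the
regression error in round $t$. This gives regret $O(\log T)$ for linear models,
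and for unknown monotone $p$-value densities without covariates, and
$O(T^{k/(k+2)})$ for Lipschitz models in $k\ge2$ dimensions. Without any margin
or smoothness condition the regret is $o(T)$. We also prove that the
logarithmic and Lipschitz rates are optimal among procedures that, like ours,
control the marginal FDR.
\end{abstract}

\section{Introduction}

Online multiple testing models an analyst who runs one experiment after another
and has to act on each result before seeing the next. It is used in A/B
testing, platform trials and growing biomedical databases; see Robertson et
al.~\cite{robertson} for a survey. The aim is to make many discoveries while
keeping the false discovery rate (FDR)~\cite{bh} below a level $\alpha$. Most
procedures maintain an \emph{alpha-wealth} that is spent on tests and
replenished by discoveries~\cite{foster}.

Hypotheses usually come with side information, such as the product being tested
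or the annotation of a gene, and the analyst would like to learn from the
stream which hypotheses are promising. This is well understood
offline~\cite{adapt}. Online, there is an obstacle. The FDR proofs for LORD,
SAFFRON and their contextual versions need every test level to be monotone in
the earlier outcomes~\cite{jm,lordpp,saffron,ck}, whereas a model that learns
to favor one kind of hypothesis must disfavor another. To our knowledge, the
following problem has remained open. \emph{Can an online procedure learn from
side information, control the FDR in finite samples, and be as powerful as the
best rule that knows the distribution? If so, how many discoveries must it give
up?}

\paragraph{Contributions}
We give a procedure, \CW, that answers the first question positively, and we
answer the second with matching bounds.
\begin{enumerate}
\item With any learning algorithm, however badly it performs, \CW{} controls
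the FDR and the marginal FDR in every round (Theorem~\ref{thm:valid}).
\item Under a margin condition, its regret against a linear programming (LP)
relaxation is of the order of the learner's cumulative squared error plus
$\log T$ (Theorem~\ref{thm:regret}). With a nearest-neighbor learner, its
regret is $o(T)$ on every nontrivial instance with Euclidean features
(Corollary~\ref{cor:rates}).
\item The $\log T$ term is necessary even when the distribution is known
(Theorem~\ref{thm:lowerlog}), and the learning term has the optimal order for
Lipschitz models (Theorem~\ref{thm:lowerlip}).
\end{enumerate}

The starting point is the policy \texttt{ControlBudget} of Kumar and
Kleinberg~\cite{kk} for bandits whose resources can be both consumed and
replenished. It perturbs the right-hand side of an LP so that the budget drifts
toward a decreasing sequence of thresholds. They bound its regret by the
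leftover budget and the number of rounds with an empty budget, and they observe
that the argument survives estimation error. We treat alpha-wealth as such a
resource. This divides the work in a way that removes the obstacle above. The
learner only ranks hypotheses, which it can do from masked data. The unmasked
outcomes enter only through the wealth, and the feedback from wealth to
decisions can be made monotone.

Two parts of their policy have to change. Their LP has a piecewise linear
value, so a push of constant size is free. Ours is curved, so we push gently
and use thresholds of order $\sqrt{T-t}$ in place of $\log(T-t)$. They also
assume a null arm that refills the budget without risk. No test does that, and
we substitute randomized rejections with a stake proportional to the wealth.

\paragraph{Related Work}
Foster and Stine~\cite{foster} introduced alpha-investing and proved marginal
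FDR control. FDR control for monotone rules was shown
in~\cite{jm,lordpp,saffron}. Javanmard and Montanari~\cite{jm} bound the power
of LORD from below in a mixture model, and Chen and Arias-Castro~\cite{cac}
show that LORD matches the Benjamini--Hochberg procedure to first order for
sparse, growing signals. Neither result gives sublinear regret for a fixed
distribution.

Three papers are closest to ours. Chen and Kasiviswanathan~\cite{ck} add
covariates to alpha-investing. Their FDR theorem assumes monotonicity, and
their power analysis compares given weights with no weights. Gang et
al.~\cite{gang} estimate local false discovery rates from the stream, and their
data-driven guarantee is asymptotic and relies on the mixture model. Ao et
al.~\cite{ao} already view online testing as a knapsack problem with
replenishment and relate it to~\cite{kk}. They assume that the posterior null
probabilities are observed and that their distribution is known, and they
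control a posterior error rate. Their regret is $O(\sqrt T)$ in general and
$O(\log^2T)$ for discrete distributions. Our error guarantee needs no prior and
no correct model. Other recent work uses feedback about outcomes that arrives
after a decision~\cite{lu,gu}, which we do not have. Hao et al.~\cite{hao}
randomize to escape depleted wealth, with asymptotic FDR control.

We borrow several tools. Comparing targets with decoys and masking $p$-values
come from~\cite{bc,adapt}. Training on a random part of the decoys while hiding
the rest among the targets is due, in the offline setting, to Freestone et
al.~\cite{reset}; see also~\cite{adadetect}. Our LP benchmark is the rule of Sun
and Cai~\cite{suncai} in this model, and our use of a margin condition follows
Audibert and Tsybakov~\cite{at}. The drift we aim for is a multiple of the drift
of a Brownian excursion. One of its two terms is the correction used in
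re-solving heuristics~\cite{jk}. Proportional stakes go back to
Kelly~\cite{kelly}.

\section{Preliminaries}\label{sec:prelim}

\subsection{Model}

Fix a horizon $T\ge2$, a level $\alpha\in(0,1)$ and a known constant $\beta>0$.
In round $t\in[T]$ the procedure observes a \emph{feature} $Z_t\in\mathcal Z$
and a bit $D_t$. Hypothesis $t$ is a \emph{target} if $D_t=0$ and a
\emph{decoy} if $D_t=1$. Using the observations so far and its own randomness,
the procedure either rejects the hypothesis ($R_t=1$) or does not ($R_t=0$). An
unknown fixed set of hypotheses is null. The \emph{null condition} says that
for every null $j$,
\begin{equation}\label{eq:null}
\Pr[D_j=0\mid Z_1,\dots,Z_T,(D_i)_{i\ne j}]\le
\beta\,\Pr[D_j=1\mid Z_1,\dots,Z_T,(D_i)_{i\ne j}].
\end{equation}

This model includes $p$-values $P_t$ with covariates $X_t$. Choose
$\lambda\in(0,1)$ and set
\begin{equation}\label{eq:mask}
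\beta=\frac{\lambda}{1-\lambda},\qquad D_t=\ind[P_t>\lambda],\qquad
Z_t=\big(X_t,\ \min\{P_t,\beta(1-P_t)\}\big).
\end{equation}
Suppose that, given the covariates, each null $p$-value is independent of all
the other $p$-values and has a nondecreasing density $f_0$, for example the
uniform one. At a masked value $p\le\lambda$, the odds of target to decoy are
$\beta f_0(p)/f_0(1-p/\beta)\le\beta$, so~\eqref{eq:null} holds. Independent
statistics that are symmetric under the null give another example, with
$\beta=1$.

Let $R(t)$ be the number of rejections in the first $t$ rounds, and let $V(t)$
be the number of those that are null.

\begin{definition}[Validity]
A procedure is \emph{valid} if, whenever~\eqref{eq:null} holds, for all
$t\le T$,
\[
\E\left[\frac{V(t)}{R(t)\vee1}\right]\le\alpha
\qquad\text{and}\qquad \E[V(t)]\le\alpha\,\E[R(t)\vee1].
\]
\end{definition}
The first inequality is FDR control and the second is marginal FDR control.
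LORD and SAFFRON have both types of guarantee. The second excludes degenerate
procedures, such as rejecting everything with probability $\alpha$ and nothing
otherwise.

\subsection{Linear Programming Relaxation}

Validity involves no model for the stream. To measure power, we let the pairs
$(Z_t,D_t)$ be i.i.d.\ copies of a pair $(Z,D)$, whose unknown distribution we
call the \emph{instance}. Define
\[
q(z)=\Pr[D=1\mid Z=z],\qquad
d(z)=\alpha(1-q(z))-\beta q(z)\in[-\beta,\alpha].
\]
We call $d$ the \emph{drift}: a target earns $\alpha$ and a decoy costs $\beta$.
A \emph{rule} $r:\mathcal Z\to[0,1]$ rejects a target with feature $z$ with
probability $r(z)$. Its reward is $\rew(r)=\E[r(1-q)]$ and its drift is
$\mu(r)=\E[rd]$. Expectations of functions on $\mathcal Z$ are always over a
fresh copy of $Z$, and we identify sets with their indicators. The LP
relaxation is
\begin{equation}\label{eq:lp}
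\opt=\max_r\{\rew(r):\mu(r)\ge0\}.
\end{equation}

\begin{definition}[Regret]
The regret of a procedure is $\reg=T\cdot\opt-\E[R(T)]$.
\end{definition}

Throughout, we assume that the instance is \emph{nontrivial}, meaning that
\[
\dup=\E[\max\{d,0\}]>0\qquad\text{and}\qquad\ddown=-\E[d]>0.
\]
In words, some rule has positive drift, and rejecting every target is
infeasible.

\begin{lemma}\label{lem:lp}
There are $\theta\in[\dup,\beta]$ and an optimal rule $r^*$ with $\mu(r^*)=0$
that equals $1$ on $\{d>-\theta\}$ and $0$ on $\{d<-\theta\}$. Let
$\loss(r)=\E[(r^*-r)(d+\theta)]=\E[|r^*-r|\,|d+\theta|]$. Every rule satisfies
\begin{equation}\label{eq:identity}
\opt-\rew(r)=\nu\,\mu(r)+\kappa\,\loss(r),\qquad
\nu=\frac{\beta-\theta}{\theta(\alpha+\beta)},\quad
\kappa=\frac{\beta}{\theta(\alpha+\beta)}.
\end{equation}
\end{lemma}

\begin{lemma}\label{lem:upper}
If $q\le1/(1+\beta)$, then every valid procedure, even an offline one, has
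$\E[R(T)]\le T\cdot\opt+\nu\alpha$.
\end{lemma}
The condition on $q$ holds when the nulls meet~\eqref{eq:null} with equality
and non-nulls are no likelier than nulls to be decoys. We need it only here and
in the lower bounds. Counting all discoveries rather than true ones is
harmless, because a valid procedure makes at least
$(1-\alpha)(T\cdot\opt-\reg)-\alpha$ true discoveries in expectation.

\subsection{Assumptions}\label{sec:assumptions}

A \emph{learner} is any algorithm that, before round $t$, outputs a function
$\hat q_t:\mathcal Z\to[0,1]$. Its only inputs are its own randomness and the
pairs $(Z_i,Y_i)$ for odd $i<t$. Here $Y_i=D_iB_i$, and the $B_i$ are
independent fair bits. Thus half of the decoys are \emph{shown} ($B_i=1$), and
the others are \emph{hidden} and look like targets. Since
$\E[2Y_i\mid Z_i]=q(Z_i)$, estimating $q$ is an ordinary regression problem.

The remaining assumptions are used for regret and never for validity. We
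measure the learner's error by numbers $\varepsilon_t$ that satisfy one of
\begin{align}
\E\big[\|\hat q_t-q\|_1^2\big]&\le\varepsilon_t^2,\label{eq:weak}\\
\E\big[|\hat q_t(z)-q(z)|^3\big]&\le\varepsilon_t^3
\quad\text{for almost every }z.\label{eq:strong}
\end{align}
The norm and the null sets refer to the law of $Z$, and the expectations are
over the training. By Jensen's inequality, \eqref{eq:strong}
implies~\eqref{eq:weak}. We assume that $\hat q_t(Z)$ has no atoms given
$\hat q_t$. This loses no generality: append an independent uniform $J\in[0,1]$
to each feature and use $(1-1/T)\hat q_t+J/T$, which adds at most $1/T$ to
$\varepsilon_t$.

For the fast rate we use the \emph{margin condition}: for some $L\ge1$ and both
signs,
\begin{equation}\label{eq:margin}
\Pr[|d+\theta|\le x]\le Lx\ \ \forall x>0,\qquad
\Pr[0<\pm(d+\theta)\le x]\ge x/L\ \ \forall x\in(0,1/L].
\end{equation}
It holds whenever $d(Z)$ has a positive continuous density near $-\theta$.

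We write $\Ct$ for a constant, possibly different at each occurrence, that
depends only on $\alpha$, $\beta$, lower bounds on $\dup$ and $\ddown$, and,
when~\eqref{eq:margin} is assumed, $L$. The procedure knows only $\alpha$,
$\beta$ and $T$.

\section{Testing Procedure with Finite-Sample FDR Control}\label{sec:valid}

In this section we describe \CW{} (Algorithm~\ref{alg:cw}) and show that it is
valid. In each round it ranks features with the learner, chooses a drift that
moves the wealth toward a threshold, and uses the largest top set that has this
drift on held-out data. Set $b=1+2\beta$ and $K=100b^2$.

\paragraph{Regions}
Let $\hat d_t=\alpha-(\alpha+\beta)\hat q_t$, and let $I_t$ be the set of even
rounds before $t$. For $x\in[-\beta,1]$, estimate the drift of
$\{\hat d_t\ge x\}$ by
\[
\hat\mu_t(x)=\frac1{|I_t|\vee1}\sum_{i\in I_t}
\big(\alpha-2(\alpha+\beta)Y_i\big)\,\ind[\hat d_t(Z_i)\ge x].
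\]
Let $\hat\delta_t=\max_x\hat\mu_t(x)$, which lies in $[0,\alpha]$ because
$\hat\mu_t(1)=0$. For $y\le\hat\delta_t$, define
\[
A_t(y)=\{z:\ \hat\mu_t(x)\ge y\text{ for some }x\in[-\beta,\hat d_t(z)]\}.
\]
This is the empirical counterpart of the solution of~\eqref{eq:lp} with
right-hand side $y$. It shrinks as $y$ grows. Both $A_t$ and $\hat\delta_t$
depend on $\hat q_t$ only through the order that it puts on $\mathcal Z$.

\paragraph{Control}
The threshold and the desired drift at wealth $w>0$ are
\[
\tau_t=\sqrt{T-t+1},\qquad
\gamma_t(w)=K\left(\frac1w-\frac w{\tau_t^2}\right).
\]
The function $\gamma_t$ is decreasing and changes sign at $\tau_t$. At wealth
$w$, a target with feature $z$ is rejected with probability
\begin{equation}\label{eq:stake}
s_t(w,z)=\min\left\{1,\frac{\hat\delta_tw}K\right\}\cdot
\frac1{2b}\int_0^{2b}
\ind\Big[z\in A_t\big(\min\{\hat\delta_t,\gamma_t(w+v)\}\big)\Big]\,dv.
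\end{equation}
The first factor scales the stake down when the wealth is low. The average over
$v$ makes $s_t$ Lipschitz in $w$.

\begin{algorithm}[ht]
\caption{\CW}\label{alg:cw}
\DontPrintSemicolon
\KwIn{horizon $T$, level $\alpha$, odds $\beta$, a learner.}
Set $W_0=\alpha/T$.\;
\For{$t=1,2,\dots,T$}{
Get $\hat q_t$ from the learner and observe $(Z_t,D_t)$.\;
Compute $S_t=s_t(W_{t-1},Z_t)$ from~\eqref{eq:stake}.\;
Using a fresh coin, reject hypothesis $t$ with probability $S_t(1-D_t)$.
\label{line:coin}\;
Draw a fair bit $B_t$ and store $(Z_t,Y_t)$, where $Y_t=D_tB_t$.\;
Set $W_t=W_{t-1}+S_t\xi_t$, where
$\xi_t=\alpha(1-\frac1T)(1-D_t)-2\beta D_t(1-B_t)$.\;
}
\end{algorithm}

\begin{theorem}\label{thm:valid}
For every learner, \CW{} is valid.
\end{theorem}

The theorem rests on two lemmas. Here and below, the main text gives the idea
of each proof and the appendix gives the details. Define
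\[
\Lambda(t)=\sum_{i\le t}S_i(1-D_i),\qquad
\mathsf{pay}_i=2\beta S_iD_i(1-B_i).
\]

\begin{lemma}\label{lem:monotone}
For every $z$ and every $|\xi|\le b$, both $s_t(w,z)$ and $w+s_t(w,z)\xi$ are
nondecreasing in $w$. On every sample path, $|W_t-W_{t-1}|\le W_{t-1}/2$ and
$\sum_{i\le t}\mathsf{pay}_i\le\alpha(\Lambda(t)\vee1)$.
\end{lemma}
A richer copy of the procedure stakes more, but never so much more that one
loss makes it the poorer copy. The last claim follows from $W_t>0$.

\begin{lemma}\label{lem:swap}
If~\eqref{eq:null} holds and $j\le t$ is null, then
$\E[R_j]\le\E[\mathsf{pay}_j]$ and
\[
\E\left[\frac{R_j}{R(t)\vee1}\right]\le
\E\left[\frac{\mathsf{pay}_j}{\Lambda(t)\vee1}\right].
\]
\end{lemma}
Change hypothesis $j$ from a hidden decoy to a target. The stored data do not
change, so neither do any of the functions $s_i$. Only the wealth changes, and
it goes up. By Lemma~\ref{lem:monotone}, no later rejection becomes less
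likely. This is the only monotonicity that the FDR proof needs.

\section{Regret of the Testing Procedure}\label{sec:regret}

In this section we bound the regret of \CW{} in terms of
\[
\err=\log T+\sum_{t=1}^T\varepsilon_t^2.
\]

\begin{theorem}\label{thm:regret}
On every nontrivial instance, \CW{} satisfies the following.
\begin{enumerate}
\item[(a)] If~\eqref{eq:weak} holds, then $\reg\le\Ct\sqrt{T\,\err}$.
\item[(b)] If~\eqref{eq:strong} and~\eqref{eq:margin} hold, then
$\reg\le\Ct\,\err$.
\end{enumerate}
\end{theorem}

\subsection{Additional Notation}

Let $\E_t$ denote expectation given the first $t-1$ rounds and $\hat q_t$. The
following quantities are determined by this information:
\begin{gather*}
\mu_t(x)=\mu(\{\hat d_t\ge x\}),\qquad
\zeta_t=\sup_x|\hat\mu_t(x)-\mu_t(x)|,\qquad \eta_t=\|\hat d_t-d\|_1,\\
e_t=2\zeta_t+\eta_t+1/T,\qquad g_t=\max\{\gamma_t(W_{t-1}),-\ddown\},\\
\Gamma_t=\E\big[\,|d+\theta|\cdot\ind[\,|\hat d_t-d|\ge|d+\theta|/2\,]\,\big].
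\end{gather*}
Round $t$ is \emph{exceptional} if $e_t>\dup/10$ or $\tau_t<10K/\dup$.
Otherwise it is \emph{low} if $\hat\delta_tW_{t-1}<K$, and \emph{normal} if
$\hat\delta_tW_{t-1}\ge K$. The \emph{effort} $\ell_t$ equals $g_t^2$ in normal
rounds and $1$ in all other rounds.

\subsection{Regret Analysis}

By~\eqref{eq:identity}, the regret is controlled by the leftover wealth and the
total loss of the rules that are played. Three lemmas bound these.

\begin{lemma}\label{lem:drift}
We have $|\hat\delta_t-\dup|\le e_t$, and for all $y\le\hat\delta_t$,
\[
|\mu(A_t(y))-\max\{y,-\ddown\}|\le2\zeta_t.
\]
If~\eqref{eq:weak} holds, then $\sum_t\E[e_t^2]\le\Ct\,\err$.
\end{lemma}
So the procedure gets nearly the drift that it asks for, as long as that drift
is attainable. The proof uses the independence of the even rounds from the
learner.

\begin{lemma}\label{lem:wealth}
If~\eqref{eq:weak} holds, then $\E[W_T]+\sum_t\E[\ell_t]\le\Ct\,\err$.
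\end{lemma}
This plays the role of the bounds on leftover budget and null arm pulls
in~\cite{kk}. We use a convex potential with slope $-g_t$, which behaves like
$-K\log w$ near zero. It starts at $O(\log T)$ and ends above a linear function
of $W_T$. In each round it falls by a multiple of $\ell_t$ in expectation, up
to an error of order $e_t^2+\tau_t^{-2}$. Our thresholds make
$\sum_t\tau_t^{-2}$ a harmonic sum.

\begin{lemma}\label{lem:loss}
Let $A=A_t(y)$ with $y\le\hat\delta_t$. Then $\loss(A)\le\Ct(|\mu(A)|+e_t)$.
Under~\eqref{eq:margin}, also $\loss(A)\le\Ct(\mu(A)^2+e_t^2+\Gamma_t)$.
Under~\eqref{eq:strong} and~\eqref{eq:margin},
$\E[\Gamma_t]\le\Ct\varepsilon_t^2$.
\end{lemma}
A top set with almost zero drift has almost the same mass as $r^*$. Under the
margin condition, the two differ only in a thin band around the optimal
boundary and at points where the learner's error is comparable to the distance
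from that boundary.

\subsection{Examples}

\begin{corollary}\label{cor:rates}
Consider a nontrivial instance. In (ii)--(iv), assume also~\eqref{eq:margin}.
\begin{enumerate}
\item[(i)] If $\mathcal Z=\mathbb R^k$, a nearest-neighbor learner gives
$\reg=o(T)$.
\item[(ii)] If $q$ is Lipschitz on $\mathcal Z=[0,1]^k$ and $Z$ has a density
bounded away from zero, a histogram learner gives $\reg=O(T^{k/(k+2)})$.
\item[(iii)] If $q$ is linear in a known bounded feature vector with a
nonsingular second moment matrix, least squares gives $\reg=O(\log T)$.
\item[(iv)] If there are no covariates in~\eqref{eq:mask} and the $p$-values
have an unknown nonincreasing density, the choice $\hat q_t(z)=z$ gives
$\reg=O(\log T)$.
\end{enumerate}
\end{corollary}
The first three parts use standard regression bounds. In the last part the
correct ranking is known, and the procedure uses nothing else from the learner.

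\section{Lower Bounds}\label{sec:lower}

In this section we show that neither term of $\err$ can be removed. The proofs
use only the marginal FDR bound in round $T$.

\begin{theorem}\label{thm:lowerlog}
Fix a nontrivial instance that satisfies $q\le1/(1+\beta)$
and~\eqref{eq:margin}. There are $c,C>0$ such that, for every $T$, every valid
online procedure has $\reg\ge c\log T-C$. The procedure may depend on the
instance and on $T$.
\end{theorem}
A general procedure keeps no wealth, so we construct one for it. We take the
expectation of $\alpha+\alpha R(t)-V(t)$ given the positions and the features
of the non-nulls. Validity forces this process to stay nonnegative. Under a
nearly optimal rule it has constant variance, so it needs a positive drift, and
the loss of a rule is at least quadratic in its drift.

For streams in which null $p$-values are uniform and non-null $p$-values are at
most $\lambda$, the proof uses only independent uniform nulls. There the bound
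applies to every procedure that controls the marginal FDR for such nulls,
whether or not it is based on decoys.

\begin{theorem}\label{thm:lowerlip}
Let $k\ge2$. For all large $T$ and every valid procedure, even an offline one,
there is an instance as in Corollary~\ref{cor:rates}(ii) with
$\reg\ge cT^{k/(k+2)}$. The constant $c>0$, the Lipschitz constant, $L$, and
the lower bounds on $\dup$ and $\ddown$ depend only on $\alpha$, $\beta$ and
$k$.
\end{theorem}
This is Assouad's method, with perturbations chosen so that $\theta$ is the
same for every instance in the family.

\section{Conclusion}

We showed that an online testing procedure can train any model on its own
stream and keep finite-sample FDR control. Under a margin condition it loses
only $O(\log T)$ discoveries beyond the cost of regression, and this term is
necessary.

The results have limits. The procedure is randomized and uses the horizon, and
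we have not optimized its constants. For $p$-values, our condition on the nulls
is of the kind used by offline masking methods and is stronger than
super-uniformity. The lower bounds do not cover procedures that control the FDR
but not the marginal FDR. It would be interesting to treat locally dependent
nulls, and to prove regret bounds for streams whose distribution changes over
time.

\appendix

\section{Proofs for Section~\ref{sec:prelim}}

\subsection{Proof of Lemma~\ref{lem:lp}}

On $x\ge0$, the function $x\mapsto\E[d\,\ind[d>-x]]$ is nonincreasing and
left-continuous. It is at least $\dup-x$, and it equals $-\ddown<0$ once
$x>-\operatorname{ess\,inf}d$. Let $\theta$ be the largest point at which it is
nonnegative. Then
\begin{equation}\label{eq:theta}
\dup\le\theta\le-\operatorname{ess\,inf}d\le\beta,
\end{equation}
and $\E[d\,\ind[d>-\theta]]\ge0\ge\E[d\,\ind[d\ge-\theta]]$. A suitable constant
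value of $r^*$ on $\{d=-\theta\}$ therefore gives $\mu(r^*)=0$. Next,
\[
1-q=\frac{d+\beta}{\alpha+\beta}=\kappa(d+\theta)-\nu d.
\]
Multiplying by $r^*-r$ and taking expectations gives
$\rew(r^*)-\rew(r)=\kappa\,\loss(r)+\nu\mu(r)$. This is nonnegative for
feasible $r$, so $r^*$ is optimal and~\eqref{eq:identity} holds. \qed

\medskip
We record two facts for later use. The loss is affine in $r$ and lies in
$[0,b]$. Also, under~\eqref{eq:margin}, every $f:\mathcal Z\to[0,1]$ satisfies
\begin{equation}\label{eq:bathtub}
(\E f)^2\le4L\,\E[f\,|d+\theta|].
\end{equation}
Indeed, $\E[f|d+\theta|]\ge x(\E f-Lx)$ for all $x\ge0$, and we can take
$x=\E f/(2L)$.

\subsection{Proof of Lemma~\ref{lem:upper}}\label{app:upper}

Generate the instance as follows, independently in each round. Draw $Z$, and
declare the hypothesis null with probability $(1+\beta)q(Z)$. A null is a decoy
with probability $1/(1+\beta)$, independently of everything else. A non-null is
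always a target. The law of $(Z,D)$ is the given one, and~\eqref{eq:null} holds
conditionally on the set of nulls. Hence validity gives
$\E[\alpha R(T)-V(T)]\ge-\alpha$.

Given $Z$, a hypothesis is a non-null with probability $1-(1+\beta)q$, a null
target with probability $\beta q$, and a null decoy with probability $q$.
Suppose that in some round a target is rejected with probability $r(Z)$ and a
decoy with probability $r'(Z)$. The expected number of rejections in that round
is $\rew(r)+\E[r'q]$. The expected increment of $\alpha R-V$ is
\[
\mu(r,r')=\mu(r)-(1-\alpha)\E[r'q].
\]
With $\kappa'=\nu(1-\alpha)-1$, identity~\eqref{eq:identity} becomes
\begin{equation}\label{eq:identity2}
\opt-\rew(r)-\E[r'q]=\nu\,\mu(r,r')+\kappa\,\loss(r)+\kappa'\,\E[r'q].
\end{equation}
Let $\bar\theta=\beta(1-\alpha)/(1+\beta)$. By the formula for $\nu$, the sign
of $\kappa'$ is that of $\bar\theta-\theta$. The condition $q\le1/(1+\beta)$ is
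the same as $d\ge-\bar\theta$, so~\eqref{eq:theta} gives $\kappa'\ge0$.

Let $r_t$ and $r'_t$ be the rejection probabilities in round $t$ given the
observations of all other rounds. Summing~\eqref{eq:identity2} over $t$ and
taking expectations yields
\begin{equation}\label{eq:regloss}
\reg\ge\kappa\sum_t\E[\loss(r_t)]-\nu\alpha\ge-\nu\alpha.
\end{equation}
This is the claim. \qed

\section{Proofs for Section~\ref{sec:valid}}

\subsection{Proof of Lemma~\ref{lem:monotone}}

The function $\gamma_t$ is decreasing and $A_t(y)$ shrinks as $y$ grows. So the
indicator in~\eqref{eq:stake} is a nondecreasing function of $w+v$, and its
average over $v$ is nondecreasing and $1/(2b)$-Lipschitz in $w$. The first
factor of~\eqref{eq:stake} is nondecreasing and $1/K$-Lipschitz. Both factors
lie in $[0,1]$. Hence $s_t(\cdot,z)$ is nondecreasing and $1/b$-Lipschitz,
which proves the first claim.

We have $|\xi_t|\le b$ and $S_t\le W_{t-1}/K$. Therefore
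$|W_t-W_{t-1}|\le W_{t-1}/2$, and $W_t>0$ by induction. Written out, $W_t>0$
says
\[
\sum_{i\le t}\mathsf{pay}_i<
\alpha\Big(\frac1T+\Big(1-\frac1T\Big)\Lambda(t)\Big)
\le\alpha(\Lambda(t)\vee1).
\]
This proves the last claim. \qed

\subsection{Proof of Lemma~\ref{lem:swap}}

If $N$ is a sum of independent Bernoulli variables with means $p_i$, then
\[
\E\Big[\frac1{1+N}\Big]=\int_0^1\prod_i(1-p_ix)\,dx
\le\int_0^1e^{-x\sum_ip_i}\,dx\le\frac1{(\sum_ip_i)\vee1}.
\]
The coins in line~\ref{line:coin} affect nothing except the decisions. Given
everything else, the $R_i$ are therefore independent Bernoulli variables with
means $S_i(1-D_i)$. With $\Lambda_{-j}=\sum_{i\le t,\,i\ne j}S_i(1-D_i)$, this
gives
\begin{equation}\label{eq:coins}
\E\Big[\frac{R_j}{R(t)\vee1}\Big]\le
\E\Big[\frac{S_j(1-D_j)}{\Lambda_{-j}\vee1}\Big].
\end{equation}

Let $\mathcal G$ be generated by all the features, the pairs $(D_i,B_i)$ for
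$i\ne j$, and the learner's randomness. Then $S_j$ is $\mathcal G$-measurable.
Consider the events $E^+=\{D_j=0\}$ and $E^-=\{D_j=1,B_j=0\}$. The internal
randomness is independent of the data, so~\eqref{eq:null} gives
\begin{equation}\label{eq:odds}
\Pr[E^+\mid\mathcal G]\le2\beta\,\Pr[E^-\mid\mathcal G].
\end{equation}
Multiplying by $S_j$ and taking expectations shows that
$\E[R_j]\le\E[\mathsf{pay}_j]$.

On each of the two events, $\mathcal G$ determines the whole sequence of
wealths and stakes. Call these two sequences the $+$ run and the $-$ run, and
let $\Lambda^+$ and $\Lambda^-$ be their values of $\Lambda_{-j}$. Both runs
have $Y_j=0$. They therefore store the same pairs $(Z_i,Y_i)$ and use the same
functions $s_i(\cdot,Z_i)$ in every round. They also have the same $\xi_i$ for
$i\ne j$. They agree before round $j$, and after round $j$ the $+$ run has at
least as much wealth. By Lemma~\ref{lem:monotone} and induction, it has at
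least as much wealth and at least as large a stake in every later round. Hence
$\Lambda^+\ge\Lambda^-$.

On $E^-$ we have $\Lambda(t)=\Lambda^-$ and $\mathsf{pay}_j=2\beta S_j$, while
$\mathsf{pay}_j=0$ off $E^-$. By~\eqref{eq:odds}, the right-hand side
of~\eqref{eq:coins} equals
\[
\E\Big[\frac{S_j\Pr[E^+\mid\mathcal G]}{\Lambda^+\vee1}\Big]
\le\E\Big[\frac{2\beta S_j\Pr[E^-\mid\mathcal G]}{\Lambda^-\vee1}\Big]
=\E\Big[\frac{\mathsf{pay}_j}{\Lambda(t)\vee1}\Big],
\]
as required. \qed

\subsection{Proof of Theorem~\ref{thm:valid}}

Sum the inequalities of Lemma~\ref{lem:swap} over the nulls $j\le t$. Payments
are nonnegative, so Lemma~\ref{lem:monotone} gives
$\E[V(t)/(R(t)\vee1)]\le\alpha$ and $\E[V(t)]\le\alpha\E[\Lambda(t)\vee1]$.
Since $\Lambda(t)$ is a conditional expectation of $R(t)$, Jensen's inequality
gives $\E[\Lambda(t)\vee1]\le\E[R(t)\vee1]$. \qed

\section{Proofs for Section~\ref{sec:regret}}

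\subsection{Proof of Lemma~\ref{lem:drift}}

Because $\hat d_t(Z)$ has no atoms, $\mu_t$ is continuous. It satisfies
$\mu_t(-\beta)=-\ddown$ and $\mu_t\le\dup$. Wherever exactly one of $d$ and
$\hat d_t$ is nonnegative, $|d|\le|\hat d_t-d|$. Thus
\begin{equation}\label{eq:mu0}
\mu_t(0)\ge\dup-\eta_t,
\end{equation}
and so $|\hat\delta_t-\dup|\le\zeta_t+\eta_t\le e_t$.

Let $x_y=\inf\{x\in[-\beta,1]:\hat\mu_t(x)\ge y\}$. Up to a null set,
$A_t(y)=\{\hat d_t\ge x_y\}$. By continuity and the definition of $x_y$,
\begin{equation}\label{eq:xy}
\mu(A_t(y))=\mu_t(x_y)\ge y-\zeta_t,\qquad
\mu_t(x)\le y+\zeta_t\quad\text{for }-\beta\le x<x_y.
\end{equation}
If $x_y=-\beta$, then $\mu(A_t(y))=-\ddown\ge y-\zeta_t$. Otherwise
\eqref{eq:xy} and continuity give $|\mu(A_t(y))-y|\le\zeta_t$ and
$-\ddown\le y+\zeta_t$. The second claim follows in both cases.

The Dvoretzky--Kiefer--Wolfowitz inequality~\cite{massart} states that the
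empirical distribution function $\hat F$ of $n$ i.i.d.\ real variables
satisfies $\Pr[\|\hat F-F\|_\infty>x]\le2e^{-2nx^2}$. Hence
$\E\|\hat F-F\|_\infty^2\le1/n$. Given $\hat q_t$, the pairs $(Z_i,Y_i)$ with
$i\in I_t$ are i.i.d., and $\E[\alpha-2(\alpha+\beta)Y_i\mid Z_i]=d(Z_i)$.
Apply the inequality to $\hat d_t(Z_i)$, and again to the variable that equals
$\hat d_t(Z_i)$ if $Y_i=1$ and $-\beta-1$ otherwise. This gives
$\E[\zeta_t^2]\le\Ct/t$ for $t\ge3$. For $t\le2$ we have $\zeta_t\le b$.
Finally, $\E[\eta_t^2]\le b^2\varepsilon_t^2$ by~\eqref{eq:weak}. Summing over
$t$ proves the last claim. \qed

\subsection{Proof of Lemma~\ref{lem:wealth}}

For $0\le t\le T$ and $w>0$, define
\[
\Phi_t(w)=K\Big(\frac{w^2}{2\tau_t^2}-\log w\Big),\qquad
\psi_t(w)=\min_{0<x\le w}\{\Phi_t(x)+\ddown(w-x)\}.
\]
We have $\Phi_t'=-\gamma_t$. The minimizer $\bar x$ is the smaller of $w$ and
the point at which $\Phi_t'=\ddown$. Consequently
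$\psi_t'(w)=\Phi_t'(\bar x)=\min\{-\gamma_t(w),\ddown\}$, which is
nondecreasing in both $w$ and $t$. We will show that
\begin{equation}\label{eq:step}
\E_t[\psi_t(W_t)]-\psi_{t-1}(W_{t-1})\le
-\frac{\dup^2}4\,\ell_t+\Ct\,(e_t^2+\tau_t^{-2}).
\end{equation}
Fix $t$ and drop it from $\tau_t$, $e_t$, $g_t$ and $\hat\delta_t$. Write
$w=W_{t-1}$, $\Delta=W_t-w$, $g_-=\max\{-g,0\}$ and
$\sigma=\min\{1,\hat\delta w/K\}$. Then $\psi_t'(w)=-g$ and
$|\Delta|\le b\sigma$.

\paragraph{Moving the threshold}
Let $\bar x$ be the minimizer for $\psi_{t-1}(w)$. Since
$\tau_{t-1}^2=\tau^2+1\le2\tau^2$,
\[
\psi_t(w)-\psi_{t-1}(w)\le\Phi_t(\bar x)-\Phi_{t-1}(\bar x)
=\frac{K\bar x^2}{2\tau^2\tau_{t-1}^2}
\le K\Big(\frac{\bar x}{\tau_{t-1}^2}\Big)^2.
\]
If $\bar x\le\tau_{t-1}$, then $\bar x/\tau_{t-1}^2\le1/\tau$. Otherwise
$\bar x/\tau_{t-1}^2=\psi'_{t-1}(w)/K+1/\bar x\le g_-/K+1/\tau$. In both cases
the difference is at most $2g_-^2/K+2K/\tau^2$.

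\paragraph{Moving the wealth}
Let $\chi=K/\tau^2+4K/w^2$. On $[w/2,\infty)$, which contains $W_t$, both
$\gamma_t$ and $\psi_t'$ are $\chi$-Lipschitz. Taylor's theorem and the
previous paragraph give
\begin{equation}\label{eq:taylor}
\E_t[\psi_t(W_t)]-\psi_{t-1}(w)\le
-g\,\E_t[\Delta]+\frac{b^2\sigma^2\chi}2+\frac{2g_-^2}K+\frac{2K}{\tau^2}.
\end{equation}
Let $A^v=A_t(\min\{\hat\delta,\gamma_t(w+v)\})$. Since
$|\E[\xi_t\mid Z_t]-d(Z_t)|\le1/T$,
\begin{equation}\label{eq:meanstep}
\Big|\E_t[\Delta]-\frac\sigma{2b}\int_0^{2b}\mu(A^v)\,dv\Big|\le\frac\sigma T.
\end{equation}
We now consider the three kinds of rounds.

\paragraph{Exceptional rounds}
In any round, $-b\le g\le K/w$, $\sigma\le\min\{1,w/K\}$ and $\tau\ge1$. So
$|g|\sigma\le b$ and $\sigma^2\chi\le K+4/K$, and the right-hand side
of~\eqref{eq:taylor} is at most $\Ct$. In an exceptional round, $\ell_t=1$ and
$e^2+\tau^{-2}\ge(\dup/10K)^2$. This gives~\eqref{eq:step}.

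\paragraph{Low rounds}
Here $\hat\delta\ge0.9\,\dup$ by Lemma~\ref{lem:drift}, so $e\le\hat\delta/9$.
Also $\sigma=\hat\delta w/K$. Let $\bar w=5K/(4\hat\delta)$. Then
$w+2b\le\bar w\le\tau/7$, and for all $v\in[0,2b]$,
\[
\gamma_t(w+v)\ge\gamma_t(\bar w)
=\frac K{\bar w}\Big(1-\frac{\bar w^2}{\tau^2}\Big)\ge\frac34\hat\delta.
\]
Lemma~\ref{lem:drift} and~\eqref{eq:meanstep} give
$\E_t[\Delta]\ge\sigma(\frac34\hat\delta-e)\ge\sigma\hat\delta/2$. Moreover,
$g=\gamma_t(w)>0$ and $g\sigma=\hat\delta(1-w^2/\tau^2)\ge\frac34\hat\delta$.
So the right-hand side of~\eqref{eq:taylor} is at most
\[
-\frac38\hat\delta^2+\frac{2b^2\hat\delta^2}K+\frac{\Ct}{\tau^2}
\le-\frac{\dup^2}4+\frac{\Ct}{\tau^2}.
\]

\paragraph{Normal rounds}
Here $\sigma=1$ and $\gamma_t(w+v)\le K/w\le\hat\delta$ for $v\ge0$. Thus
$A^v=A_t(\gamma_t(w+v))$ and $|g|\le b$. If $w<\tau$, then $g=\gamma_t(w)$ and
$1/w=g/K+w/\tau^2$. So $1/w\le|g|/K+1/\tau$ whether or not $w<\tau$, and
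\[
\chi\le\frac{8g^2}K+\frac{9K}{\tau^2}.
\]
By Lemma~\ref{lem:drift}, $|\mu(A^v)-g|\le2b\chi+2\zeta_t$ for $v\in[0,2b]$. In
particular,
\begin{equation}\label{eq:normal}
|\mu(A^v)|\le\Ct\,(|g|+e+1/\tau),
\end{equation}
which we will use again later. By~\eqref{eq:meanstep},
$|\E_t[\Delta]-g|\le2b\chi+e$. So the right-hand side of~\eqref{eq:taylor} is
at most
\[
-g^2+|g|e+\frac52b^2\chi+\frac{2g^2}K+\frac{2K}{\tau^2}
\le-g^2+\frac{g^2}4+e^2+\frac{22b^2}Kg^2+\frac{\Ct}{\tau^2}
\le-\frac{g^2}2+e^2+\frac{\Ct}{\tau^2}.
\]
Since $\dup\le1$, this completes the proof of~\eqref{eq:step}.

\paragraph{Summing over rounds}
We have $\psi_0(W_0)\le\Phi_0(\alpha/T)\le\Ct\log T$. Since $\tau_T=1$,
\[
\psi_T(w)\ge\ddown w+\inf_{x>0}\{K(x^2/2-\log x)-\beta x\}\ge\ddown w-\Ct.
\]
Sum~\eqref{eq:step} over $t$ and take expectations. The claim follows from
$\sum_t\tau_t^{-2}\le1+\log T$ and Lemma~\ref{lem:drift}. \qed

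\subsection{Proof of Lemma~\ref{lem:loss}}

Drop the index $t$, and write $\mu$ for $\mu(A)$ and $x$ for $x_y$. We may take
$A=\{\hat d\ge x\}$. If $x>0$, then~\eqref{eq:mu0} and~\eqref{eq:xy} give
$\dup-\eta\le y+\zeta\le\mu+2\zeta$. Then $|\mu|+e\ge\dup$, and both bounds on
the loss follow from $\loss(A)\le b$. So assume that $x\le0$.

\paragraph{The first bound}
Let $f=r^*-\ind_A$. Then $\E[fd]=-\mu$ and
\begin{equation}\label{eq:lossmass}
0\le\loss(A)=\theta\,\E f-\mu.
\end{equation}
Pointwise, $f\cdot(\hat d-x)\le0$. Taking expectations gives
$|x|\,\E f\le\mu+\eta$. Also,
\[
\mu\ge\E[\hat d\,\ind_A]-\eta\ge\E[\max\{\hat d,0\}]-|x|-\eta
\ge\dup-|x|-2\eta.
\]
If $\E f\ge0$, these two inequalities and $\E f\le1$ give
$\dup\,\E f\le2|\mu|+3\eta$. If $\E f<0$, then~\eqref{eq:lossmass} gives
$|\E f|\le|\mu|/\theta$. Hence
\begin{equation}\label{eq:mass}
|\E f|\le\Ct\,(|\mu|+\eta),
\end{equation}
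and the first bound follows from~\eqref{eq:lossmass}.

\paragraph{The second bound}
Let $m=|d+\theta|$ and $G=\{|\hat d-d|\ge m/2\}$, so that $\Gamma=\E[m\ind_G]$.
By~\eqref{eq:bathtub}, $\Pr[G]^2\le4L\Gamma$. Put $u=x+\theta$, so that
$A=\{\hat d+\theta\ge u\}$. Outside $G$, the ratio $(\hat d+\theta)/(d+\theta)$
lies in $(1/2,3/2)$. This has two consequences outside $G$:
\begin{enumerate}
\item[(a)] if $f\ne0$, then $f=\operatorname{sign}(u)$ and $m\le2|u|$;
\item[(b)] if $0<\operatorname{sign}(u)(d+\theta)\le|u|/2$, then $f\ne0$.
\end{enumerate}
Let $u'=\min\{|u|/2,1/L\}$. By (a) and~\eqref{eq:margin},
\[
\loss(A)\le\min\{b,\ \Gamma+4Lu^2\}\le\Gamma+\Ct u'^2.
\]
By (a), (b) and~\eqref{eq:margin}, $|\E f|\ge u'/L-2\Pr[G]$. Together
with~\eqref{eq:mass}, this gives $u'^2\le\Ct(\mu^2+\eta^2+\Gamma)$, and the
second bound follows.

\paragraph{The mean of $\Gamma_t$}
Let $a=2b\varepsilon_t$. By Fubini's theorem, Markov's inequality
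and~\eqref{eq:strong}, $\E[\Gamma_t]\le\E[m\min\{1,(a/m)^3\}]$. Split the range
of $m$ into $[0,a]$ and the intervals $(2^ia,2^{i+1}a]$ for $i\ge0$.
By~\eqref{eq:margin},
\[
\E[\Gamma_t]\le La^2+\sum_{i\ge0}\frac{a^3}{(2^ia)^2}\cdot L2^{i+1}a=5La^2,
\]
which is at most $\Ct\varepsilon_t^2$. \qed

\subsection{Proof of Theorem~\ref{thm:regret}}

In round $t$ the procedure plays the rule $r_t=s_t(W_{t-1},\cdot)$. We have
$\E_t[R_t]=\rew(r_t)$ and $\mu(r_t)\le\E_t[W_t-W_{t-1}]+1/T$.
Summing~\eqref{eq:identity} gives
\[
\reg\le\nu\,(\E[W_T]+1)+\kappa\sum_t\E[\loss(r_t)].
\]
The first term is at most $\Ct\,\err$ by Lemma~\ref{lem:wealth}. Let
$H_t=\ell_t+e_t^2+\tau_t^{-2}$. By Lemmas~\ref{lem:drift}
and~\ref{lem:wealth}, $\sum_t\E[H_t]\le\Ct\,\err$.

In a normal round, $\loss(r_t)$ is the average of $\loss(A^v)$ over $v$,
and~\eqref{eq:normal} gives $|\mu(A^v)|\le\Ct\sqrt{H_t}$. In any other round,
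$H_t\ge1$ and $\loss(r_t)\le b$. So Lemma~\ref{lem:loss} gives, in every round,
$\loss(r_t)\le\Ct\sqrt{H_t}$. Under~\eqref{eq:margin} it also gives
$\loss(r_t)\le\Ct(H_t+\Gamma_t)$.

Summing the second bound and using $\E[\Gamma_t]\le\Ct\varepsilon_t^2$ proves
(b). Summing the first and using the Cauchy--Schwarz inequality gives
$\reg\le\Ct(\err+\sqrt{T\err})$. This proves (a) when $\err\le T$. When
$\err>T$, part (a) follows from $\reg\le T$. \qed

\subsection{Proof of Corollary~\ref{cor:rates}}

Before round $t$ the learner has $n=\lfloor t/2\rfloor$ samples. In (i)--(iii)
it regresses $2Y$ on $Z$ and clips the result to $[0,1]$, and we remove atoms
as in Section~\ref{sec:assumptions}.

(i) Stone's theorem~\cite{stone} states that the $j_n$-nearest-neighbor
estimate with $j_n\to\infty$ and $j_n/n\to0$ has mean squared error tending to
zero, for every distribution with features in $\mathbb R^k$ and bounded
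responses. So~\eqref{eq:weak} holds with $\err=o(T)$, and
Theorem~\ref{thm:regret}(a) applies.

(ii) Use cubes of side $h\asymp n^{-1/(k+2)}$. The cube that contains $z$ has
$\Omega(nh^k)$ samples, except with probability $e^{-\Omega(nh^k)}$. The bias
is $O(h)$. By Hoeffding's inequality, the noise has third absolute moment
$O((nh^k)^{-3/2})$. So~\eqref{eq:strong} holds with
$\varepsilon_t=O(t^{-1/(k+2)})$, and $\err=O(T^{k/(k+2)})$.

(iii) Except with probability $e^{-\Omega(n)}$, the smallest eigenvalue of the
empirical second moment matrix is at least half of its population value. On
that event, the error at any $z$ is at most a constant times the norm of an
average of $n$ bounded, centered i.i.d.\ vectors. So~\eqref{eq:strong} holds
with $\varepsilon_t=O(t^{-1/2})$, and $\err=O(\log T)$.

(iv) If the $p$-values have density $f$, then
\[
q(z)=\frac{f(1-z/\beta)}{\beta f(z)+f(1-z/\beta)}
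\]
is nondecreasing on the support of $Z$. The function $(1-1/T)q(z)+z/T$ is
therefore strictly increasing there, and using it as $\hat q_t$ gives the same
procedure as $\hat q_t(z)=z$. It has no atoms and satisfies~\eqref{eq:strong}
with $\varepsilon_t=1/T$. \qed

\section{Proofs for Section~\ref{sec:lower}}

\subsection{Proof of Theorem~\ref{thm:lowerlog}}

In this proof, $C$ and $C'$ denote constants that depend on the instance.
Generate the instance as in Appendix~\ref{app:upper}. By~\eqref{eq:margin},
$\Pr[d<-\theta]>0$. Hence $\theta<\bar\theta$ and $\kappa'>0$.

\paragraph{A wealth process}
Let $O_t=\bot$ if hypothesis $t$ is null, and $O_t=Z_t$ otherwise. For a
sequence $o\in(\mathcal Z\cup\{\bot\})^t$, let $\E_o$ refer to the following
stream of length $t$. The rounds with $o_i=\bot$ are nulls, drawn independently
from the law of $(Z,D)$ given that the hypothesis is null. Every other round is
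a non-null target with feature $o_i$. This stream satisfies~\eqref{eq:null}.
Define
\[
Q(o)=2+\alpha+\E_o[\alpha R(t)-V(t)].
\]
Let $r_o(z)$ and $r'_o(z)$ be the probabilities that, after this stream, the
procedure rejects a target and a decoy with feature $z$, respectively. Let
$\pi_0$ be the probability that a hypothesis is null. Because the procedure is
online,
\begin{equation}\label{eq:Qsteps}
Q(o,z)-Q(o)=\alpha\,r_o(z),\qquad
Q(o,\bot)-Q(o)=-\frac{1-\alpha}{\pi_0}\,\E[(\beta r_o+r'_o)q].
\end{equation}
Both increments lie in $[-1,1]$. Validity gives $Q(o)\ge2$ for sequences of
length $T$. Appending $\bot$ never increases $Q$, so $Q(o)\ge2$ for all shorter
sequences as well.

Let $Q_t=Q(O_1,\dots,O_t)$. Given $o=(O_1,\dots,O_{t-1})$, the increment
$\Delta=Q_t-Q_{t-1}$ has mean $\mu(r_o,r'_o)$. Define
$\rho_t=\kappa\,\loss(r_o)+\kappa'\,\E[r'_oq]$. Summing~\eqref{eq:identity2}
gives
\begin{equation}\label{eq:regrho}
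\reg=\nu\,(\E[Q_T]-Q_0)+\sum_t\E[\rho_t]\ge\sum_t\E[\rho_t]-\nu\alpha.
\end{equation}

\paragraph{Its drift and variance}
By~\eqref{eq:bathtub}, $\E|r_o-r^*|\le C\sqrt{\rho_t}$. Since $\E[r'_oq]\le1$
and $\kappa'>0$, also $\E[r'_oq]\le C\sqrt{\rho_t}$. As $\mu(r^*)=0$, we get
\[
|\E[\Delta\mid o]|\le C\sqrt{\rho_t}.
\]
We have $\E[r^*q]>0$, because $r^*$ is not almost surely zero and
$\mu(r^*)=0$. Set $c_1=((1-\alpha)\beta\,\E[r^*q])^2/16$. Keeping only the null
case in~\eqref{eq:Qsteps}, and using $x^2\ge x'^2/2-(x-x')^2$, gives
\[
\E[\Delta^2\mid o]\ge\big((1-\alpha)\beta\,\E[r_oq]\big)^2\ge8c_1-C\rho_t.
\]

\paragraph{The cost of staying positive}
For $|x|\le1/2$ we have $\log(1+x)\le x-x^2/4$. Take $x=\Delta/Q_{t-1}$ and use
the AM--GM inequality:
\[
\E[\log Q_t-\log Q_{t-1}\mid o]
\le\frac{C\sqrt{\rho_t}}{Q_{t-1}}-\frac{8c_1-C\rho_t}{4Q_{t-1}^2}
\le C'\rho_t-\frac{c_1}{Q_{t-1}^2}.
\]
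Let $M=\log3+C'\sum_{t\le T}\E[\rho_t]$. Since $Q_0\le3$ and $\log Q_T\ge0$,
summing shows that $\E[\log Q_t]\le M$ for every $t$, and that
$c_1\sum_{t=0}^{T-1}\E[Q_t^{-2}]\le M$. By Jensen's inequality,
$\E[Q_t^{-2}]\ge e^{-2M}$. Therefore $c_1T\le Me^{2M}\le e^{3M}$, that is,
$M\ge\frac13\log(c_1T)$. The theorem follows from~\eqref{eq:regrho}. \qed

\subsection{Proof of Theorem~\ref{thm:lowerlip}}

\paragraph{The instances}
Let $Z$ be uniform on $[0,1]^k$. Fix a $\frac12$-Lipschitz function $\varphi$
on $[0,1]^k$ that vanishes on the boundary, changes sign under
$z_2\mapsto1-z_2$, and is not identically zero on $\{z_1=1/2\}$. Let $1/h$ be a
large odd integer, and divide $[0,1]^k$ into cubes of side $h$. Exactly
$h^{1-k}$ of them meet $\{z_1=1/2\}$. On the $j$th of these, with lowest corner
$z^j$, set $\varphi_j(z)=h\varphi((z-z^j)/h)$, and set $\varphi_j=0$ elsewhere.
For a vector of signs $\omega$, define
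\[
U_\omega(z)=\frac12-z_1+\sum_j\omega_j\varphi_j(z).
\]
Reflecting cube $j$ in its second coordinate turns $\varphi_j$ into
$-\varphi_j$. So the law of $U_\omega(Z)$ does not depend on $\omega$, and
neither does $\vartheta=\E[U_\omega\mid U_\omega>0]$. As $h\to0$, we have
$\vartheta\to1/4$.

Let $a=\min\{\alpha,\bar\theta\}$, and define instance $\omega$ by
$d_\omega=a(U_\omega-\vartheta)$. Along each line in direction $z_1$, the
function $U_\omega$ decreases from $1/2$ to $-1/2$ at a rate between $1/2$ and
$3/2$. Hence $U_\omega(Z)$ has a density between $2/3$ and $2$ on $[-1/2,1/2]$.
For small $h$, this has the following consequences.
\begin{itemize}
\item We have $d_\omega\in[-0.8a,0.3a]$. So
$q_\omega=(\alpha-d_\omega)/(\alpha+\beta)$ is uniformly Lipschitz, bounded
away from zero, and at most $1/(1+\beta)$.
\item By the choice of $\vartheta$, we have $\theta=a\vartheta$,
$r^*_\omega=\ind[U_\omega>0]$ and $d_\omega+\theta=aU_\omega$.
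\item The quantities $\dup$ and $\ddown$ are bounded below,
and~\eqref{eq:margin} holds, uniformly in $h$ and $\omega$.
\end{itemize}

\paragraph{Testing between neighbors}
Let $\omega$ and $\omega'$ differ only in coordinate $j$. The Kullback--Leibler
divergence between the laws of the two streams is
$O(T\int\varphi_j^2)=O(Th^{k+2})$. Choose $h\asymp T^{-1/(k+2)}$ so that it is
at most $1/2$. By Pinsker's inequality, the total variation distance is then at
most $1/2$.

Let $G_j=\{z:|1/2-z_1|<|\varphi_j(z)|/2\}$. On $G_j$, the functions $U_\omega$
and $U_{\omega'}$ have opposite signs and absolute values at least
$|\varphi_j|/2$. For $z\in G_j$, the rules $r_t$ in~\eqref{eq:regloss}
therefore satisfy
\[
\E_\omega|r_t(z)-r^*_\omega(z)|+\E_{\omega'}|r_t(z)-r^*_{\omega'}(z)|
\ge\frac12.
\]
By scaling, $\int_{G_j}|\varphi_j|=c_2h^{k+1}$ for a constant $c_2>0$. Summing
over $j$ and averaging over $\omega$, the average of $\E_\omega[\loss(r_t)]$ is
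at least
\[
h^{1-k}\cdot\frac14\cdot\frac a2\,c_2h^{k+1}=\frac{ac_2}8\,h^2.
\]
By~\eqref{eq:regloss}, some instance in the family has
$\reg\ge\kappa ac_2Th^2/8-\nu\alpha=\Omega(T^{k/(k+2)})$. \qed

\end{document}
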